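# Products or Bits: The Weight Precision of the Low-Rank Degree-2 Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-2 threshold unit on $n$ input bits adds $R$ products of linear forms to a weighted sum. Its capacity has been characterized for real weights, but its circuit holds integers. We measure the gap between the two. We construct a function of $n=6m+2$ bits that one real product computes. An integer unit with $1\le R\le m$ products computes it with $\lambda_R^m$ bits per weight and no fewer, up to a factor polynomial in $m$, where $\lambda_R>1$ solves $\lambda^R=\lambda^{R-1}+1$. The base is 2 for one product, the golden ratio for two, and about 1.38 for four. Under one explicit input distribution, at least a fifth of the exponent survives an error of 1 percent. Replacing one real product at polynomial precision can therefore take $\Omega(n)$ products, which is optimal in order. For $1\le R\le n/16$ we also prove that the worst-case precision of a rank-$R$ function at rank $R$ is $2^{\Theta(Rn)}$ bits. Allowing a constant factor more products, up to $n/50$ in all, still leaves $2^{\Omega(n)}$. These are worst-case statements about integer and fixed-point weights.

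## 1 Introduction

Anonymous (2027) repairs the binarized convolution by giving each unit a few products of weighted counts, and proves two kinds of result about that unit. With ternary factors it compiles exactly to an integer circuit; at fan-in 1,152 and four products, a 24-bit accumulator suffices (Proposition 3.7 there). With real factors, a rank condition decides which polynomials it realizes (Theorem 3.4 there). The authors note that the sufficient half of this condition does not carry over to ternary factors, and that the condition concerns the polynomial and not the emitted bit.

The natural improvement would join the two results. It would say that whatever bit a few real products compute, a few integer products of moderate precision compute as well. This paper determines how far such a statement can go.

**Two easy ends.** With no products, $O(n\log n)$ bits per weight always suffice. With $\lfloor n/2\rfloor$ products, $O(n^2\log n)$ bits suffice for every degree-2 threshold function. In both cases the admissible coefficients form a polyhedron, and Cramer's rule supplies a short solution. Between the ends the coefficients must also satisfy a rank constraint, and that argument fails.

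**Three questions.** How many bits can one real product cost, and how many does each further product save? Does a constant factor more products remove the cost? How large can the cost be when no product is added?

**Contributions.** We answer the three in order.

**Exchange.** For an explicit one-product function we determine the precision at every rank $1\le R\le m$, up to a polynomial factor (Theorem 4.1). The lower bound persists, with a smaller exponent, at any error below $1/80$ under an explicit distribution. Polynomial precision is reached exactly when $R=\Omega(n)$ (Corollary 4.2).

**Slack.** For large $n$ and $1\le\rho\le R\le n/50$, some function of $\rho$ real products needs $(1+R/\rho)^{\Omega(n\rho/R)}$ bits at rank $R$ (Theorem 4.4).

**Ceiling.** For large $n$ and $1\le R\le n/16$, the worst case at equal rank is $2^{\Theta(Rn)}$ bits (Theorem 4.5). The exponent is proportional to the number of parameters in the unit. Table 1 places this between the two ends.

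Table 1: Worst-case bits per weight at rank $R$, over the functions that a real rank-$R$ unit computes.

| products | bits per weight | source |
|---|---|---|
| $R=0$ | $\Theta(n\log n)$ | Muroga et al. (1961); Håstad (1994) |
| $1\le R\le n/16$ | $2^{\Theta(Rn)}$ | Theorem 4.5 |
| $R=\lfloor n/2\rfloor$ | $\Theta(n^2\log n)$ | Proposition 3.1(b); Podolskii (2009) |

## 2 Background

**Notation.** Logarithms are binary and $[m]=\{1,\dots,m\}$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros, and $\|\cdot\|$ is the operator norm. Passing to a submatrix does not increase $\sigma_i$, and adding $E$ changes it by at most $\|E\|$.

### 2.1 Integer units, and how we count their precision

A *rank-$R$ unit* on $x\in\{0,1\}^n$ is

$$g(x)=\beta+w^\top x+\sum_{r=1}^R(a_r^\top x)(b_r^\top x),$$

and it *computes* $\mathbf 1[g(x)>0]$. BatchNorm is affine and is absorbed in the parameters. A unit *has $B$ bits*, $B\ge1$, if every parameter is an integer of absolute value below $2^B$. Fixed-point units are covered by rescaling. We write $\mathrm{bits}_R(F)$ for the least $B$ at which a rank-$R$ unit computes $F$. Padding $F$ with ignored inputs leaves this number unchanged.

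Let $M$ be the sum of the absolute values of the nonconstant multilinear coefficients of $g$. A $B$-bit unit has $M\le(R+1)n^2\,4^B$. Our lower bounds all bound $M$, so they also bound the accumulator width $1+\lceil\log(1+M)\rceil$ prescribed by Anonymous (2027).

The matrix $S$ of pair coefficients agrees off its diagonal with $\sum_r(a_rb_r^\top+b_ra_r^\top)$. Hence every block of $S$ with disjoint row and column sets has rank at most $2R$. The lower bounds use the rank only through this fact.

### 2.2 Large weights: prior bounds

For threshold gates without a rank constraint the picture is known. Linear gates need $\Theta(n\log n)$ bits in the worst case (Muroga et al., 1961; Håstad, 1994), and gates of constant degree $d$ need $\Theta(n^d\log n)$ (Podolskii, 2009). Exponentially many bits are known to be necessary at degree linear in $n$ (Podolskii, 2013). Podolskii's $\Omega(n^2\log n)$ is the best earlier lower bound we know for the degree-2 unit. From this literature we borrow three-valued variables made of two bits, functions decided by a leading term (see also Beigel, 1994), and averaging over symmetries.

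Exponential bit length is familiar in geometry. It is forced for order types (Goodman et al., 1990), disk graphs (McDiarmid & Müller, 2013) and dot-product graphs (Kang & Müller, 2012). It also occurs in Khachiyan's semidefinite program (see Pataki & Touzov, 2021). These examples iterate a squaring, an idea we reuse in Theorem 4.5. The geometric bounds fix the dimension of the realization, whereas our rank may grow to a constant fraction of $n$. Recent work on precision in neural networks treats sigmoid circuits (Li et al., 2026) and deep networks (Doron-Arad & Mossel, 2026). Here there is a single unit on Boolean inputs.

## 3 The integer unit

### 3.1 Two upper bounds

Both bounds follow from known results, and they fix the scale for Section 4.

**Proposition 3.1 (available precision).** *(a) If a real rank-$R$ unit computes $F$ and $R\ge1$, then $\mathrm{bits}_R(F)\le2^{O(Rn)}$. (b) If a real unit of any rank computes $F$, then $\mathrm{bits}_{\lfloor n/2\rfloor}(F)=O(n^2\log n)$.*

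### 3.2 Reading a unit from its outputs

Read each input bit $x$ as the sign $2x-1$, and group the signs in pairs. The average of a pair is a *trit* in $\{-1,0,1\}$. For $A\in\mathbb R^{p\times p}$ and $c=(c_0,\dots,c_\ell)$ with $c_0>0$, take $4p+2(\ell+1)$ signs and set

$$u=\tfrac{\xi+\xi'}2,\qquad v=\tfrac{\eta+\eta'}2,\qquad t=\tfrac{\tau+\tau'}2,\qquad F_{A,c}=\mathbf 1[\,u^\top Av+c^\top t>0\,].$$

Trits are affine in the bits, so a real unit with $\operatorname{rank}A$ products computes $F_{A,c}$.

An integer unit $g$ for this function may use any products of any inputs. Written in the signs, $4g$ has integer coefficients and pair matrix $S$. Let $S^{\xi\eta}$ be the block of $S$ between $\xi$ and $\eta$, and name the other blocks likewise. Put

$$Q=S^{\xi\eta}+S^{\xi\eta'}+S^{\xi'\eta}+S^{\xi'\eta'},$$

and let $\theta_l$ be the sum of the linear coefficients of $\tau_l$ and $\tau'_l$ in $4g$. These integers are the unit's versions of $A$ and $c$. For a $B$-bit rank-$R$ unit,

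$$|Q_{ij}|,\ |\theta_l|\ \le\ 4M\ \le\ 4(R+1)n^2\,4^B.\tag{1}$$

**Definition 3.2 (probe).** *A* probe *is an input distribution in which each trit is* on*, with signs $(s,s)$;* off*, with signs $(s,-s)$; or* free*, with signs $(s,s')$. All the variables $s,s'$ are independent and uniform, and they are the probe's* coordinates*. Trits not mentioned are off. A probe has* label *$\chi$, where $\chi$ is an on trit $t_l$ or a product $u_iv_j$ of on trits, if on the probe $F_{A,c}=1$ exactly when $\chi=1$.*

On a probe, $4g$ is a multilinear polynomial $G$ of degree at most 2 in the coordinates. Write $\hat G(\chi)$ for its coefficients. When the trits involved are on, $\hat G(t_l)=\theta_l$ and $\hat G(u_iv_j)=Q_{ij}$. We say that $g$ *passes* a probe if it disagrees with $F_{A,c}$ there with probability below $1/16$.

**Lemma 3.3 (the label dominates).** *Suppose $g$ passes a probe with label $\chi$.*

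*(a) $\hat G(\chi)>0$, and $\hat G(\chi)\ge|\hat G(\chi')|$ for every nonconstant monomial $\chi'$ such that $\chi$ and $\chi'$ together involve at most three coordinates. If $g$ makes no error on the probe, this holds for every $\chi'$.*

*(b) If $\chi=t_l$ and $t_a,t_b$ are two other on trits, then $\theta_l\ge|\theta_a|+|\theta_b|$.*

The two *rank probes* have $t_0$ on and, respectively, all of $u$ free or all of $v$ free. Both have label $t_0$. The matrix $Q$ is a sum of four blocks of rank up to $2R$, but these probes force it close to rank $R$.

**Lemma 3.4 (approximate rank).** *If an integer rank-$R$ unit passes both rank probes, then $\theta_0\ge1$ and $\sigma_{R+1}(Q)\le8p\,\theta_0$.*

The bound has $R$ where a direct argument gives $2R$. This is what lets the upper and lower bounds below meet.

## 4 Lower bounds

### 4.1 One real product: what does each further product buy?

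Take $p=\ell=m$, so that $n=6m+2$. Let $k$ be the last index with $u_k\ne0$, let $j$ be the first index with $v_j\ne0$, and let $l$ be the last index with $t_l\ne0$. The *leading term* is $u_kv_j$ if $u$ and $v$ are nonzero and

$$t=0,\qquad\text{or}\qquad j\le k\ \text{ and }\ l<k.$$

Otherwise it is $t_l$, read as 0 when $t=0$. The *ladder* $\Lambda_m$ outputs 1 exactly when the leading term is $+1$. We show in Appendix A that it is an $F_{A,c}$ with $A$ of rank one.

Each *level* $k\in[m]$ has three probes.

| probe | trits that are on | label |
|---|---|---|
| tail | $u_k$; $v_j$ for $j>k$; $t_0$ | $t_0$ |
| ceiling | $u_k$; every $v_j$; $t_0,\dots,t_k$ | $t_k$ |
| floor | $u_k$; $v_k$; $t_0,\dots,t_{k-1}$ | $u_kv_k$ |

The distribution $\mu_m$ gives weight $1/5$ to each rank probe and $1/(5m)$ to each level probe. Let $\lambda_R$ be the root greater than 1 of $\lambda^R=\lambda^{R-1}+1$:

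$$\lambda_1=2,\qquad\lambda_2\approx1.618,\qquad\lambda_3\approx1.466,\qquad\lambda_4\approx1.380.$$

**Theorem 4.1 (exchange rate).** *There is an absolute constant $C$ such that the following hold for all $m\ge2$ and $1\le R\le m$.*

*(a) A real rank-1 unit computes $\Lambda_m$, and $\mathrm{bits}_R(\Lambda_m)\le m^C\lambda_R^m$.*

*(b) Let $0\le\varepsilon<1/80$. Every $B$-bit rank-$R$ unit that disagrees with $\Lambda_m$ with probability at most $\varepsilon$ under $\mu_m$ has*

$$B\ \ge\ m^{-C}\lambda_R^{(1-80\varepsilon)m}.$$

*In particular, $\mathrm{bits}_R(\Lambda_m)$ equals $\lambda_R^m$ up to a factor polynomial in $m$.*

**Corollary 4.2 (polynomial precision needs linear rank).** *We have $(R+1)^{1/(2R)}\le\lambda_R\le(R+1)^{1/R}$. For a sequence of ranks $1\le R(m)\le m$, the ladder is computable with polynomially many bits if and only if $R(m)=\Omega(m)$. The same holds for error at most 1 percent under $\mu_m$.*

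By Proposition 3.1(b), no function needs more than $\lfloor n/2\rfloor$ products for polynomial precision. The ladder is therefore worst possible up to a constant factor.

The mechanism is a determinant. The level probes make $Q$ nearly lower triangular with a large diagonal, while Lemma 3.4 allows only $R$ large singular values. The largest $R$ rows must then account for the whole determinant.

To state this, call a level *good* if $g$ passes its three probes. List the good levels as $k_1<k_2<\cdots$, put $k_0=0$, and set

$$L_i=\log(\theta_{k_i}/\theta_0),\qquad\kappa=10m.$$

**Lemma 4.3 (triangular window).** *Let $F_{A,c}$ have $p=\ell=m$ and the tabulated labels, and let $g$ pass the rank probes. Then $L_i$ is nondecreasing and $L_i\ge\lfloor i/2\rfloor$. If $q>r\ge1$ and the principal submatrix of $Q$ on the good levels $k_{a+1},\dots,k_{a+q}$ has $\sigma_{r+1}\le9m\theta_0$, then*

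$$L_{a+q}\ \ge\ L_a+L_{a+1}+\dots+L_{a+q-r}-q\log\kappa.$$

The recurrence $L_i=\sum_{j\le i-R}L_j$ grows at rate $\lambda_R$. The upper bound attains this rate by dealing the levels to the $R$ products in rotation.

**At the deployed size.** The ladder with $m=191$ fits in fan-in 1,152. For exact computation with four products, equation (3) of Appendix A gives $L_m\ge\lambda_4^{95}>1.9\times10^{13}$. The accumulator that takes 24 bits for ternary factors thus needs more than $10^{13}$ bits for this one real product.

### 4.2 Many real products: does a constant factor more help?

Each real product can carry a ladder of its own, and an integer unit has to divide its rank among them.

**Theorem 4.4 (slack).** *For all sufficiently large $n$ and all $1\le\rho\le R\le n/50$, some $F$ on $n$ bits is computed by a real rank-$\rho$ unit and has*

$$\mathrm{bits}_R(F)\ \ge\ (1+R/\rho)^{n\rho/(168R)}.$$

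When $R/\rho$ is bounded, this is $2^{\Omega(n)}$. At $R=\lfloor n/50\rfloor$ it is at least $2^{\Omega(\rho)}$. So for any fixed $0<\gamma<1$, a function of $n^\gamma$ real products can need $2^{\Omega(n^\gamma)}$ bits even with linearly many products.

### 4.3 Equal rank: where does the cost stop?

The ladder has only $O(n)$ levels. A rank-$R$ unit has $\Theta(Rn)$ parameters, and the next construction spends a constant number of them on each squaring.

**Theorem 4.5 (ceiling).** *For all sufficiently large $n$ and all $1\le R\le n/16$, the maximum of $\mathrm{bits}_R(F)$ over the functions $F$ computed by real rank-$R$ units on $n$ bits is $2^{\Theta(Rn)}$, with absolute constants.*

The difficulty is that an entry of a rank-$R$ matrix is a sum of $R$ products, and the other $R-1$ could hide the intended square. We order the squarings so that each of those terms contains a factor that is zero or belongs to a later, smaller stage.

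**Scope.** The bounds concern the unit and not the function, since the ladder has small circuits of other kinds. They do not rule out floating-point weights with long exponents. They leave intact the exact compilation of units trained with ternary factors. The error tolerance is proved for Theorem 4.1 only, under $\mu_m$ and not under the uniform distribution.

## 5 Conclusion

Real rank does not predict what an integer degree-2 unit costs. One real product can require exponentially many bits, and for the ladder the $R$-th product lowers the base exactly to $\lambda_R$. A general passage from real to integer factors must therefore accept superpolynomial precision or linearly many products.

Two questions remain open. We do not know whether every one-product function has precision $(R+1)^{O(n/R)}n^{O(1)}$ at rank $R$, which would make the ladder extremal at intermediate ranks too. We also do not know how the worst case at equal rank descends from $2^{\Theta(n^2)}$ at $R=n/16$ to a polynomial at $R=n/2$.

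## A Proofs

The proofs follow the order of the statements, except that Lemma 4.3 precedes the lower bound that uses it.

### Proposition 3.1

*A rational point, then an eigenvalue shift.*

(a) We use the following result of Basu et al. (1996, Theorem 4.1.2). If finitely many strict inequalities of degree at most $d$ in $k$ variables, with integer coefficients of at most $\tau$ bits, have a real solution, then they have a rational solution of bit size $\tau d^{O(k)}$.

Lower $\beta$ slightly, so that $g<0$ wherever $F=0$ while $g>0$ still holds wherever $F=1$. The parameters now solve a strict quadratic system with coefficients in $\{0,\pm1\}$ and $k=(2R+1)n+1$ variables. Take a rational solution as above, and let $q$ be the product of its denominators. Multiply $a_r,b_r$ by $q$ and $w,\beta$ by $q^2$. This gives an integer unit with $2^{O(Rn)}$ bits.

(b) Apply Cramer's rule to the linear inequalities on the multilinear coefficients (Muroga et al., 1961). It gives an integer quadratic with $O(n^2\log n)$-bit coefficients that is at least 1 where $F=1$ and at most $-1$ elsewhere.

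As in Anonymous (2027, Corollary 3.5(a)), subtract the median eigenvalue from the diagonal of its pair matrix and compensate in $w$. At most $\lfloor n/2\rfloor$ eigenvalues of each sign remain. A positive and a negative square combine into one product, so $\lfloor n/2\rfloor$ products suffice, with all parameters at most $2^{O(n^2\log n)}$ in absolute value. Rounding them to $O(n^2\log n)$ binary places changes every value by less than 1. Now clear denominators as in (a). ∎

### Lemma 3.3

*An error-free class of at most sixteen points.*

Let $J$ be the set of coordinates involved, so $|J|\le3$. Partition the probe's cube into classes by fixing the coordinates outside $J$ up to one common sign. The classes have equal size, at most 16, so some class contains no error.

In that class, average $G$ over the common sign. Terms linking $J$ to its complement vanish, and terms outside $J$ contribute a constant. We obtain a polynomial $P$ on $\{\pm1\}^J$ whose nonconstant coefficients are those of $G$. It satisfies $P>0$ where $\chi=1$ and $P\le0$ where $\chi=-1$. Hence $\chi P=|P|$, and

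$$\hat G(\chi)=\mathbb E|P|\ge|\mathbb E\,\chi'P|=|\hat G(\chi')|,\qquad\mathbb E|P|>0.$$

If there is no error on the probe, the same argument applies to $G$ itself.

For (b), the odd part $(P(z)-P(-z))/2=\theta_lt_l+\theta_at_a+\theta_bt_b$ is positive whenever $t_l=1$. ∎

### Lemma 3.4

*One off-diagonal block holds $Q$ twice.*

By Lemma 3.3 the integer $\theta_0$ is positive, and it bounds every pair coefficient of $G$ on either rank probe.

With $u$ free and $v$ off, these coefficients include all entries of

$$S^{\xi\xi'},\qquad S^{\xi\eta}-S^{\xi\eta'},\qquad S^{\xi'\eta}-S^{\xi'\eta'}.$$

With $v$ free and $u$ off, they include all entries of

$$S^{\eta\eta'},\qquad S^{\xi\eta}-S^{\xi'\eta},\qquad S^{\xi\eta'}-S^{\xi'\eta'}.$$

Each of the four summands of $Q$ is therefore entrywise within $\theta_0$ of two others and within $2\theta_0$ of the last. So it is within $\theta_0$ of their mean $Q/4$. It follows that

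$$4\begin{pmatrix}S^{\xi\xi'}&S^{\xi\eta'}\\(S^{\xi'\eta})^\top&S^{\eta\eta'}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}$$

differ by at most $4\theta_0$ in each entry, and by at most $8p\theta_0$ in norm.

The first matrix is a multiple of the block of $S$ with rows $(\xi,\eta)$ and columns $(\xi',\eta')$, so its rank is at most $2R$. The second has each singular value of $Q$ twice, so its $\sigma_{2R+1}$ equals $\sigma_{R+1}(Q)$. ∎

### Theorem 4.1(a)

*Levels dealt in rotation.*

Put $N_k=1$ for $k\le0$, and $N_k=N_{k-1}+N_{k-R}$ for $k\ge1$. For each residue $r$ modulo $R$ and each $k\ge0$, let

$$\alpha^r_k=\sum_{1\le i\le k,\ i\equiv r}N_{i-1}.$$

Since $N_{i-1}=N_i-N_{i-R}$, the sum telescopes, and $0\le\alpha^r_k\le N_k-1$. Define exponents

$$e^r_{kj}=(m+1)(\alpha^r_k-\alpha^r_{j-1})+k-j,\qquad e_{kj}=\max_re^r_{kj},\qquad\gamma_l=(m+1)N_l-1.$$

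They have the following properties.

- The exponent $e_{kj}$ increases strictly in $k$ and decreases strictly in $j$, and $\gamma_l$ increases strictly in $l$.
- If $j>k$, then $e_{kj}\le-1<\gamma_0$.
- If $j\le k$, the residue $r\equiv k$ gives $e_{kj}\ge(m+1)N_{k-1}>\gamma_{k-1}$. Also $e_{kj}\le(m+1)(N_k-1)+m-1<\gamma_k$.

Let $Z=Rm^2+m+1$, $A_{kj}=\sum_rZ^{e^r_{kj}}$ and $c_l=Z^{\gamma_l}$. Then $u^\top Av+c^\top t$ is a sum of at most $Z$ signed powers of $Z$. By the three properties, the powers of largest exponent all come from the leading term. One of them outweighs all smaller powers together. Hence $F_{A,c}=\Lambda_m$.

Each matrix $(Z^{e^r_{kj}})_{k,j}$ has rank one, so $R=1$ gives the first claim. For general $R$, put $E=(m+1)N_m$. The $r$-th matrix, multiplied by $Z^E$, has the integer factors

$$Z^{(m+1)\alpha^r_k+k}\qquad\text{and}\qquad Z^{E-(m+1)\alpha^r_{j-1}-j}.$$

Multiply $c$ by $Z^E$ as well, and substitute $x+x'-1$ for each trit. This gives an integer rank-$R$ unit with $O(mN_m\log m)$ bits.

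Write $\lambda=\lambda_R$. Induction gives $N_k\le\lambda^{k+R-1}$ for $k\ge1-R$. Each increment $\lambda^i-\lambda^{i-1}$ with $i\le R$ is at most $\lambda^R-\lambda^{R-1}=1$, so

$$\lambda^R\le R+1.\tag{2}$$

Thus $N_m\le(m+1)\lambda^m$, and the bound follows. ∎

### Lemma 4.3

*A determinant, bounded from both sides.*

For a good level $k$, Lemma 3.3 applied to the tail, ceiling and floor probes gives, respectively,

$$|Q_{kj}|\le\theta_0\ \ (j>k),\qquad|Q_{kj}|\le\theta_k\ \ (\text{all }j),\qquad Q_{kk}\ge|\theta_l|\ \ (l<k).$$

The ceiling probe also gives $\theta_{k_i}\ge\theta_{k_{i-1}}$, and $\theta_{k_i}\ge\theta_{k_{i-1}}+\theta_{k_{i-2}}$ for $i\ge2$. So $L_i$ is nondecreasing and $L_i\ge\lfloor i/2\rfloor$.

Divide the given $q\times q$ submatrix by $\theta_0$, and let $T$ be its lower triangular part, diagonal included. The discarded entries are at most 1 in absolute value, so $\sigma_{r+1}(T)\le9m+m=\kappa$.

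The row of $T$ at level $k_i$ has diagonal entry at least $2^{L_{i-1}}$ and Euclidean norm at most $\sqrt m\,2^{L_i}$. The product $(\sigma_1\cdots\sigma_r)^2$ is at most the sum of the principal $r\times r$ minors of $TT^\top$. There are at most $m^r$ of these, and Hadamard's inequality bounds each one, so

$$\sigma_1(T)\cdots\sigma_r(T)\le m^r\prod_{i=a+q-r+1}^{a+q}2^{L_i}.$$

The determinant of $T$ is both the product of its diagonal entries and the product of its singular values. Therefore

$$\sum_{i=a}^{a+q-1}L_i\ \le\ \sum_{i=a+q-r+1}^{a+q}L_i+r\log m+(q-r)\log\kappa.$$

Cancel the common terms and use $m\le\kappa$. ∎

### Theorem 4.1(b)

*Count the good levels, then solve the recurrence.*

Each rank probe has error at most $5\varepsilon<1/16$, so the unit passes both. The errors of the level probes sum to at most $5\varepsilon m$, so at most $80\varepsilon m$ of them fail. The number $m'$ of good levels is thus at least $(1-80\varepsilon)m$.

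Let $s=8\lceil\log\kappa\rceil$ and $\lambda=\lambda_R$. Since $\lambda^s\le2^s\le(20m)^8$, the claim is trivial for large $C$ if $m'<s$. Otherwise $L_s\ge4\log\kappa$, and

$$D_i:=L_{s+i}-2\log\kappa\ge1\qquad(0\le i\le m'-s).$$

By Lemma 3.4, every submatrix of $Q$ has $\sigma_{R+1}\le8m\theta_0$. For $2R<i\le m'-s$, apply Lemma 4.3 with $a=s$, $q=i$ and $r=R$. Since $i\le2(i-R)$, it gives

$$D_i\ge\sum_{j=0}^{i-R}D_j.$$

We claim that $D_i\ge\lambda^{i-2R}$. This is clear for $i\le2R$. The equation for $\lambda$ gives $\sum_{j\le i-R}\lambda^j=\lambda^i$, where $j$ runs over all integers up to $i-R$. In particular $D_0\ge1\ge\lambda^{-R}=\sum_{j\le0}\lambda^{j-2R}$. For $i>2R$, induction now gives

$$D_i\ge\sum_{j\le i-R}\lambda^{j-2R}=\lambda^{i-2R}.$$

Consequently

$$L_{m'}\ge\lambda^{m'-s-2R}.\tag{3}$$

By (2), $\lambda^{s+2R}\le(20m)^8(m+1)^2$. By (1) and $\theta_0\ge1$, we have $L_{m'}\le2B+O(\log m)$. Since $B\ge1$, the theorem follows. ∎

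### Corollary 4.2

*An estimate of the root.*

The upper bound on $\lambda_R$ is (2). For the lower bound put $y=R\ln\lambda_R$. Then $1=\lambda_R^R(1-1/\lambda_R)\le e^yy/R$, so

$$R\le ye^y\le(e^y-1)e^y\le e^{2y}-1.$$

Hence $\log\lambda_R^m=\Theta((m/R)\log(R+1))$. This is $O(\log m)$ when $R=\Omega(m)$. Its ratio to $\log m$ is $\Omega(\sqrt m/\log m)$ for $R\le\sqrt m$, and $\Omega(m/R)$ for $R\ge\sqrt m$. The ratio is therefore unbounded unless $R=\Omega(m)$. Apply Theorem 4.1 with $\varepsilon=0$ and with $\varepsilon=1/100$. ∎

### Theorem 4.4

*Colours share the large singular values.*

Put

$$m=\lfloor(n-2)/6\rfloor,\qquad s=8\lceil\log\kappa\rceil,\qquad r=\lceil2R/\rho\rceil,\qquad z=\lfloor n/(42R)\rfloor\ge n/(84R).$$

Above level $s$, choose $\rho z$ disjoint segments of $2r$ consecutive levels. They fit, because $2r\rho z\le6Rz\le n/7\le m-s$ for large $n$. Use $\rho$ colours, give each colour to $z$ segments, and colour the remaining levels arbitrarily.

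Take the rank-one $A$ and the $c$ of the ladder, and replace $A_{kj}$ by zero whenever $k$ and $j$ differ in colour. The new matrix has rank at most $\rho$. Let $F$ be the resulting function. The level probes keep their labels, since only non-leading terms were deleted.

Let an integer rank-$R$ unit compute $F$, so that every level is good. If $k$ and $j$ differ in colour, the probe with $u_k,v_j,t_0$ on has label $t_0$, and so $|Q_{kj}|\le\theta_0$. Deleting these entries changes $Q$ by at most $m\theta_0$ in norm and leaves a direct sum of one block per colour.

By Lemma 3.4, the blocks together have at most $R$ singular values above $9m\theta_0$. At least $\rho/2$ colours therefore have at most $r$ such values. For a segment $a+1,\dots,a+2r$ of one of these colours, Lemma 4.3 and $L_a\ge4\log\kappa$ give

$$L_{a+2r}\ge(r+1)L_a-2r\log\kappa\ge(1+r/2)L_a\ge(1+R/\rho)L_a.$$

There are at least $\rho z/2\ge n\rho/(168R)$ such segments. With $X=(1+R/\rho)^{n\rho/(168R)}$ and $\kappa\ge n$, we get $L_m\ge4X\log n$. By (1), $2B\ge L_m-3\log n-2\ge2X$ for large $n$. ∎

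### Theorem 4.5

*A chain of squarings, each read through a Schur complement.*

The upper bound is Proposition 3.1(a). For $R=1$ the lower bound is Theorem 4.1, so let $R\ge2$.

**The gates.** Put $d=\lfloor R/2\rfloor$ and $z=\lfloor n/(16R)\rfloor$. A *gate* is a tuple $(b,s,r,h)\in[z]\times[d]\times[d]\times\{0,1\}$, and $h$ is its *side*. Number the gates $1,\dots,T$ in lexicographic order. Consecutive gates have opposite sides, and

$$T=2zd^2\ge2\cdot\frac n{32R}\cdot\frac{R^2}9=\frac{nR}{144}.$$

The gate $(b,s,r,h)$ has *row* $(b,h,r-s)$, *column* $(b,h,r+s)$ and *inner index* $(h,r)$. If $R$ is odd we add one unused inner index, so that there are $R$ in all.

**The function.** Let $K=20n$, $\ell_0=2\lceil\log K\rceil$, $\delta_1=2^{-\ell_0-2}$ and $\delta_{k+1}=\delta_k^3$. Let $X$ be indexed by rows and inner indices, and $Y$ by inner indices and columns. Gate $k$ places $\delta_k$ in $X$ at its row and inner index, and in $Y$ at its inner index and column. Distinct gates use distinct positions, and all other entries are zero. Put

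$$A=\begin{pmatrix}I_R&Y\\X&XY\end{pmatrix}=\begin{pmatrix}I_R\\X\end{pmatrix}\begin{pmatrix}I_R&Y\end{pmatrix}.$$

This nonnegative matrix has rank $R$ and order $p=R+2z(2d-1)\le3n/16$. It vanishes between a row and a column of opposite sides.

Write $X_k$ and $Y_k$ for the two cells of $A$ filled by gate $k$, and $C_k$ for the cell at that gate's row and column. Then $A(C_k)\ge\delta_k^2>\delta_{k+1}$.

The linear weights form two doubling runs:

$$c_l=2^{l-\ell_0-1}\delta_T^2,\qquad c_{\ell_0+1+l}=2^{l-\ell_0-1}\qquad(0\le l\le\ell_0).$$

The first run lies below every nonzero entry of $A$. The second lies strictly between $\delta_1$ and 1. The function $F_{A,c}$ has $4p+O(\log n)\le n$ inputs, and a real rank-$R$ unit computes it.

**The ordering property.** Let gate $k=(b,s,r,h)$ have row $i$ and column $j$, and let $\iota$ be an inner index other than its own. Then one of the cells $(i,\iota)$ and $(\iota,j)$ is zero in $A$ or belongs to a later gate.

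Indeed, if both are nonzero, then $\iota=(h,r')$ with $r'\ne r$. The two cells belong to gates with first coordinate $b$ and second coordinates $s+(r'-r)$ and $s-(r'-r)$. One of these exceeds $s$.

**What an integer unit inherits.** Let an integer rank-$R$ unit compute $F_{A,c}$. Lemma 3.3 gives three kinds of comparison.

1. Probes on two or three consecutive $t_l$ of one run give $\theta_l\ge\theta_{l-1}>0$ and $\theta_l\ge2\theta_{l-2}$. Hence $\theta_{\ell_0}\ge K\theta_0$ and $\theta_{2\ell_0+1}\ge K\theta_{\ell_0+1}$.
2. The probe with $u_i,v_j,t_l$ on gives $Q_{ij}\ge\theta_l$ if $A_{ij}>c_l$, and $|Q_{ij}|\le\theta_l$ if $A_{ij}<c_l$.
3. Suppose the cell $(i,j)$ lies within one side and $(i',j')$ within the other, with $A_{ij}>A_{i'j'}$. The probe with $u_i,u_{i'},v_j,v_{j'}$ on has label $u_iv_j$, because the two cross entries of $A$ vanish. Hence $Q_{ij}\ge|Q_{i'j'}|$.

Let $H$ be the least diagonal entry of $Q$ in the block of $I_R$. Put $y_0=H/K$, and $y_k=Q(C_k)$ for $k\ge1$. By 1 and 2, we have $H\ge K\theta_0$ and $y_k\ge K\theta_0$ for $k\ge1$. Also $|Q|\le\theta_0$ at every zero cell of $A$. Moreover

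$$|Q(X_{k'})|,\ |Q(Y_{k'})|\le y_k\qquad\text{whenever }0\le k<k'\le T.\tag{4}$$

For $k=0$, this follows from 1 and 2 applied to the second run. For $k\ge1$, it follows from 3 if gates $k$ and $k'$ have opposite sides. If they have the same side, apply 3 twice, passing through the cell $X_{k+1}$.

**One squaring.** Fix a gate $k$. Its row and column, together with the inner indices, select the submatrix

$$W^+=\begin{pmatrix}W&\psi\\\varphi^\top&y_k\end{pmatrix}$$

of $Q$, of order $R+1$. Write $W=D+E$, where $D$ is the diagonal of $W$. The entries of $D$ are at least $H$, and $\|E\|\le R\theta_0\le H/2$, so $\sigma_R(W)\ge H/2$.

Every entry of $\varphi$ and $\psi$ is at most $H/K$ in absolute value, so both vectors have norm at most $H/2$. Hence $W^{-1}\psi$ and $\varphi^\top W^{-1}$ have norm at most 1.

With $\zeta=y_k-\varphi^\top W^{-1}\psi$, we have

$$W^+=\begin{pmatrix}I&0\\\varphi^\top W^{-1}&1\end{pmatrix}\begin{pmatrix}W&0\\0&\zeta\end{pmatrix}\begin{pmatrix}I&W^{-1}\psi\\0&1\end{pmatrix},$$

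and the inverses of the outer factors have norm at most 2. By Lemma 3.4,

$$\tfrac14\min(H/2,|\zeta|)\le\sigma_{R+1}(W^+)\le8p\theta_0\le2n\theta_0.$$

Since $H/2\ge10n\theta_0$, it follows that $|\zeta|\le8n\theta_0$. Furthermore,

$$|\varphi^\top(D^{-1}-W^{-1})\psi|=|\varphi^\top D^{-1}EW^{-1}\psi|\le R\theta_0.$$

It remains to bound $\varphi^\top D^{-1}\psi$. By (4), the gate's own inner index contributes at most $y_{k-1}^2/H$. At any other inner index, the ordering property and (4) bound one factor by $y_k$, and the other factor is at most $H/K$. That index therefore contributes at most $y_k/K$.

Using $\theta_0\le y_k/K$ and $K=20n$, we obtain

$$y_k\le\frac{y_{k-1}^2}H+\frac{2R+8n}K\,y_k\le\frac{y_{k-1}^2}H+\frac{y_k}2.$$

**The chain.** We have shown that $2y_k/H\le(2y_{k-1}/H)^2$ for every $k\in[T]$, and $2y_0/H=2/K\le1/2$. Hence $2y_T/H\le2^{-2^T}$. Since $y_T\ge1$, this gives $H\ge2^{2^T}$. By (1),

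$$2B\ge2^T-O(\log n)\ge2^{nR/144}-O(\log n).\qquad∎$$
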